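# The Exact Regret Frontier of Parameter-Free Heavy-Tailed Bandits under Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, the learner knows how the mean rewards of its actions are related, but not how large the rare rewards can be. For unstructured bandits with $\mathbb E|X|^{1+\epsilon}\le u$ and $u$ unknown, Genalti and Metelli (2026) proved a trade-off between distribution-free and distribution-dependent regret, and matched it up to logarithmic factors.

We determine this trade-off exactly, on every instance, when the mean vector is known to lie in an arbitrary set $\mathcal F\subseteq\mathbb R^K$. Let $q=(1+\epsilon)/\epsilon$. A distribution-free rate $\Phi(T)$ forces regret at least $(C(\mu)-o(1))(T/\Phi(T))^q/(eq)$ on every instance with means $\mu$, where $C(\mu)$ is the value of an explicit linear program. One strategy attains this bound on all instances at once, for any $\epsilon>0$ and with no regularity assumption on $\mathcal F$. We also obtain the exact minimax constant of every closed cone, the exact frontier when $\epsilon$ is only known to lie in a compact set, and the strictly larger constant of anytime strategies.

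## 1 Introduction

Prices, bids and portfolio weights are rarely unrelated actions. Their expected returns may be linear in known features, concave, unimodal or simply bounded, while the realized returns are heavy-tailed. With light tails of known scale, the value of such structure is described by the allocation program of Graves and Lai (1997). We find its counterpart when the rewards only satisfy $\mathbb E|X|^{1+\epsilon}\le u$ for an unknown $u$.

Throughout, $p=1+\epsilon$, and $q=(1+\epsilon)/\epsilon$ is its conjugate exponent. Our starting point is the main theorem of Genalti and Metelli (2026), for $K$ unstructured arms and $\epsilon\le1$. Suppose a strategy has regret at most $u^{1/p}\Phi_{free}(T)$ for all $u$, with $\Phi_{free}=o(T)$. Suppose also that its regret on each fixed instance is asymptotically at most $\Phi_{dep}(T)$ times the sum of the gaps. Then

$$\liminf_{T\to\infty}\ \Phi_{dep}(T)\,\Phi_{free}(T)^q/T^q\ \ge\ c_\epsilon>0. \tag{1}$$

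The constant in their proof is at most $16^{-q}/32$. Their explore-then-commit algorithm matches (1) up to logarithmic factors for rates of order $T^\alpha$ with $q/(q+1)\le\alpha<1$.

**Contributions.** We let the mean vector $\mu$ range over any known set $\mathcal F\subseteq\mathbb R^K$, and replace (1) by an identity. Among strategies with distribution-free rate $\Phi(T)=\phi T^\alpha$, the least regret on an instance with means $\mu$ is

$$R_T=\Big(\frac{C(\mu)}{eq}+o(1)\Big)\Big(\frac{T}{\Phi(T)}\Big)^q .$$

With $S$ the set of optimal arms and $\Delta_i$ the gaps, the coefficient is

$$C(\mu)=\inf\Big\{\sum_i\eta_i\Delta_i:\ \eta\ge0,\ \ \sum_i\eta_i|f_i-\mu_i|^q\ge\big(\max_i f_i-\max_{i\in S}f_i\big)^q\ \ \forall f\in\mathcal F\Big\}.$$

Theorem 4 is the lower bound. Theorem 5 attains it on all instances with a single strategy. Both allow several optimal arms and every $\epsilon>0$. The special case $\mathcal F=\mathbb R^K$ gives (1) with its best constant, $1/(eq)$.

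For closed cones, we obtain the minimax regret with its leading constant (Corollary 6). The program also shows which structures help. Concavity removes the dependence of the minimax constant on $K$, up to factors depending on $\epsilon$. Unimodality, which is very valuable with light tails, gains nothing at all.

Finally, we determine the frontier when $\epsilon$ is unknown within a compact set (Theorem 7) and when the horizon is unknown (Theorem 8). Genalti and Metelli raised the anytime case as a future direction. We show that it costs an explicit factor larger than one.

Like (1), all our results are asymptotic in $T$, with $K$ and $\mathcal F$ fixed.

## 2 Structured Heavy-Tailed Bandits

**Interaction Protocol.** An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathbb R$, with $K\ge2$ and mean vector $\mu$. In round $t$, the learner picks an arm $I_t$ and observes an independent draw from $\nu_{I_t}$. We write $N_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds.

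For $f\in\mathbb R^K$ and nonempty $A\subseteq[K]$, let $\|f\|=\max_i|f_i|$ and

$$\Delta_i(f)=\max_jf_j-f_i,\qquad S(f)=\{i:\Delta_i(f)=0\},\qquad g_A(f)=\min_{i\in A}\Delta_i(f).$$

Thus $g_A(f)$ is the loss per round from being confined to $A$. We abbreviate $\Delta_i=\Delta_i(\mu)$ and $S=S(\mu)$, and write $\Delta_{\min}$ for the least positive gap. The regret is $R_T(\nu)=\sum_i\Delta_i\,\mathbb E N_i(T)$.

**Tails and Structure.** The scale of an instance is

$$U_\epsilon(\nu)=\max_i\big(\mathbb E_{\nu_i}|X|^{p}\big)^{1/p}.$$

It satisfies $\|\mu\|\le U_\epsilon(\nu)$. A *structure* is any nonempty set $\mathcal F\subseteq\mathbb R^K$. The class $\mathcal H_\epsilon(\mathcal F)$ consists of the instances with $\mu\in\mathcal F$ and $0<U_\epsilon(\nu)<\infty$. Until Section 6, the learner knows $\mathcal F$, $\epsilon$ and $T$. It never knows a bound on the scale.

**Adaptivity and Structure in Earlier Work.** Bubeck et al. (2013) treated known $(\epsilon,u)$. Genalti et al. (2024) showed that those rates are unattainable without this knowledge, and Genalti and Metelli (2025) asked what is attainable.

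The trade-off (1) descends from that of Hadiji and Stoltz (2020) for bounded rewards of unknown range. Their lower bound holds on every instance, with a constant that does not match their upper bound. Ashutosh et al. (2021) and Gupta et al. (2026) give instance-wise guarantees for scale-free strategies. Do and Nguyen (2026) characterize assumptions on the optimal law that restore the known-parameter rates. These results concern unstructured arms.

For structured bandits with a known noise model, the optimal coefficient of $\log T$ is given by a program with Kullback–Leibler constraints (Graves and Lai, 1997). Algorithms that attain it commonly need regularity conditions, such as continuity of the optimal allocation (Combes et al., 2017). That theory does not apply here, because rare jumps can move any mean at arbitrarily small divergence.

> This leaves two questions, which we answer. *How much exploration does an unknown scale force on a given instance of a given structure? Can one strategy pay exactly this amount everywhere?*

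## 3 Regret Rates and the Allocation Program

We use the normalized regret of Genalti and Metelli (2026), restricted to the structure.

**Definition 1 (Distribution-free rate).** Let
$$\Phi^\pi_\epsilon(T)=\sup_{\nu\in\mathcal H_\epsilon(\mathcal F)}R^\pi_T(\nu)/U_\epsilon(\nu).$$
A strategy $\pi$ *has rate* $\Phi$, a positive function, if $\limsup_T\Phi^\pi_\epsilon(T)/\Phi(T)\le1$.

**Definition 2 (Allocation program).** A vector $\eta\in[0,\infty)^K$ is *feasible* at $\mu\in\mathcal F$ if

$$\sum_i\eta_i|f_i-\mu_i|^q\ \ge\ g_{S(\mu)}(f)^q\qquad\text{for all }f\in\mathcal F. \tag{2}$$

Let $C(\mu)=C^{\mathcal F}(\mu)$ be the infimum of $\sum_i\eta_i\Delta_i(\mu)$ over feasible $\eta$. Let $\mathcal G$ be the closure of $\{tf:t\ge0,\ f\in\mathcal F\}$, and set

$$\Gamma=\sup\{C^{\mathcal G}(v):v\in\mathcal G,\ \|v\|=1\},\qquad\sup\emptyset=0.$$

We call $\mathcal F$ a *closed cone* if $\mathcal F=\mathcal G$. Convexity is not required.

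Suppose $g_S(f)>0$ and put $h=f-\mu$. For $j\in S(f)$ and $s\in S$, we have $g_S(f)\le f_j-f_s=h_j-h_s-\Delta_j$. Hence

$$g_S(f)\le|h_j|+|h_s|\qquad\text{and}\qquad\|h\|\ge\Delta_{\min}/2. \tag{3}$$

**Proposition 3 (Examples).** Every structure has $C(\mu)\le\sum_i\Delta_i$ and $\Gamma\le2(K-1)$. Moreover:

1. If $\mathcal F$ contains all positive multiples of the coordinate vectors, then $C(\mu)=\sum_i\Delta_i$. This covers $\mathbb R^K$, sparse vectors and weakly unimodal sequences. For the first and the last, $\Gamma=2(K-1)$.
2. If $\mathcal F=[0,1]^K$, then $C(\mu)=\sum_{i\notin S}\Delta_i\chi_i^q$, where $\chi_i=(1-\max_j\mu_j)/(1-\mu_i)$.
3. If $\mathcal F=\{(\langle x_i,\theta\rangle)_i:\theta\in\mathbb R^d\}$ and $S=\{s\}$, then $\eta$ is feasible if and only if
$$\sum_i\eta_i|\langle x_i,\theta\rangle|^q\ge|\langle x_j-x_s,\theta\rangle|^q\quad\text{for all }j,\theta.$$
For $\epsilon=1$, we have $C(\mu)\le d\max_i\Delta_i$.
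4. If $\mathcal F$ is the set of concave sequences, then $C(\mu)\le2^{q+1}(\Delta_1+\Delta_K)$ and $2\le\Gamma\le2^{q+3}$.

All proofs are in the appendices.

## 4 $u$-adaptivity: *Every instance has its price*

**Theorem 4 (Instance-wise trade-off).** Fix $\epsilon>0$ and any structure $\mathcal F$. If a strategy has rate $\Phi(T)=o(T)$, then every $\nu\in\mathcal H_\epsilon(\mathcal F)$ satisfies

$$\liminf_{T\to\infty}\frac{R_T(\nu)}{(T/\Phi(T))^q}\ \ge\ \frac{C(\mu)}{eq}.$$

The proof hides a change of mean in rare jumps, an idea taken from Hadiji and Stoltz (2020) and Genalti et al. (2024). To stay within $\mathcal F$, we move all arms at once and give their jumps a common scale $V$.

**Interpreting the Program.** At scale $V$, moving the mean of arm $i$ by $h_i$ takes a jump of probability about $(|h_i|/V)^q$. A learner that pulls arm $i$ about $n\eta_i$ times sees no jump with probability about $\exp(-ny/V^q)$, where $y=\sum_i\eta_i|h_i|^q$. It then loses $g=g_S(\mu+h)$ per round. Its normalized regret is therefore about

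$$\sup_{V>0}\ \frac{Tg}{V}\,e^{-ny/V^q}=T\,(eqn)^{-1/q}\,\frac{g}{y^{1/q}}$$

or more. Constraint (2) says that the last factor is at most one.

**Representative Structures.** With light tails, unimodality confines the leading-order exploration to the neighbors of the best arm (Combes and Proutiere, 2014). Here any arm may hide a peak that dwarfs all observed gaps, so every arm must be explored in full. Under concavity, such a peak also lifts the arms leading up to it. A sparse set of arms then suffices to detect it.

## 5 Screening before exploiting attains the frontier

Our strategy first tries to discard arms, and then runs an index rule on those that remain. The pattern of estimating, checking and falling back comes from asymptotically optimal algorithms for light tails (Lattimore and Szepesvári, 2017; Dong and Ma, 2023). Their checks use the noise model. Ours needs neither a likelihood nor a scale, and it still has the error exponent of the jump construction above.

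> **Screen$(n,M)$.** Let $L=\lceil\log^2n\rceil$, and let $M\le L$ be a positive integer.
>
> 1. *Pilot.* Pull each arm $\lceil n/L\rceil$ times. Let $z$ be the vector of empirical means, and $\tau=\|z\|/L$.
> 2. *Plan.* A plan is a pair $(A,\eta)$ with $\emptyset\ne A\subseteq[K]$ and $\eta\in\{1/L,2/L,\dots,L\}^K$. It is *safe* at $(z,\tau)$ if $A\supseteq\{i:\Delta_i(z)\le\tau\}$ and
> $$\sum_i\eta_i\big(|f_i-z_i|-6\tau\big)_+^q\ge g_A(f)^q\quad\text{for all }f\in\mathcal F. \tag{4}$$
> Choose a safe plan $(\hat S,\hat\eta)$ that minimizes
> $$\mathrm{cost}_z(A,\eta)=\sum_i\big(\eta_i+M\mathbf 1\{i\in A\}\big)\Delta_i(z).$$
> 3. *Test.* From each arm $i$, draw $L$ blocks of $b_i=\lceil\hat\eta_in/L\rceil$ fresh rewards. The test passes if, in every block of every arm $i$, all partial sums of the values $X-z_i$ lie in $[-\tau b_i,\tau b_i]$.
> 4. Return $\hat A=\hat S$ if the test passes, and $\hat A=[K]$ otherwise.

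Plans with $A=[K]$ are always safe. There are finitely many plans, and (4) is a closed condition on $z$. With a fixed tie-breaking order, the choice is therefore measurable for every $\mathcal F$.

> **Exploit$(A,m,H)$.** Let $\ell=\log(4KH^2)$.
>
> 1. Pull each arm of $A$ exactly $m$ times. Let $B$ be the largest absolute reward seen in these pulls.
> 2. *Index phase.* For at most $H$ further rounds, clip the rewards to $[-B,B]$ and pull an arm of $A$ that maximizes
> $$\bar Y+2\sqrt{\hat v\ell/s}+5B\ell/s.$$
> Here $s$ counts the arm's pulls in this phase, and $\bar Y,\hat v$ are the averages of its clipped rewards and of their squares. The index is $+\infty$ if $s=0$.

The index is a variant of UCB-V (Audibert et al., 2009). Data-driven truncation was used for heavy-tailed bandits by Genalti et al. (2024).

The strategy **Screen-Then-Exploit**, written STE$(n)$, runs Screen$(n,M)$ and then Exploit$(\hat A,\lceil Mn\rceil,T)$ until round $T$. It takes $M=M_n$, a slowly diverging sequence fixed in Lemma 12 that does not depend on the instance. For horizons too short for these steps, it plays arbitrarily.

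**Regret Guarantees.** Let

$$\alpha_0=\frac q{q+1}=\frac{1+\epsilon}{1+2\epsilon},\qquad\phi_0=\Big(\frac{\Gamma}{eq}\Big)^{1/(q+1)}.$$

**Theorem 5 (Exact frontier).** Fix $\epsilon>0$ and any structure $\mathcal F$. Let $\Phi(T)=\phi T^\alpha$ with $\phi>0$, where either $\alpha_0<\alpha<1$, or $\alpha=\alpha_0$ and $\phi\ge\phi_0$. Then STE$(n)$ with $n=(T/\Phi(T))^q/(eq)$ has rate $\Phi$, and every $\nu\in\mathcal H_\epsilon(\mathcal F)$ satisfies

$$\lim_{T\to\infty}\frac{R_T(\nu)}{(T/\Phi(T))^q}=\frac{C(\mu)}{eq}.$$

For $\alpha>\alpha_0$, one may simply take $M=L$.

For closed cones with $\Gamma>0$, no smaller power-law rate is possible.

**Corollary 6 (Exact minimax constant).** If $\mathcal F$ is a closed cone, then
$$\lim_{T\to\infty}T^{-\alpha_0}\inf_\pi\Phi^\pi_\epsilon(T)=\phi_0.$$

For $\epsilon=1$, Proposition 3 gives the following leading terms.

| Structure | Minimax normalized regret |
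|---|---|
| None, or unimodal | $((K-1)/e)^{1/3}\,T^{2/3}$ |
| Linear, dimension $d$ | at most $(d/e)^{1/3}\,T^{2/3}$ |
| Concave | between $(1/e)^{1/3}\,T^{2/3}$ and $(16/e)^{1/3}\,T^{2/3}$ |

## 6 Characterizing adaptivity to $\epsilon$ and to $T$

**Unknown Tail Exponent.** A *profile* consists of a nonempty compact set $\mathcal E\subset(0,\infty)$ of exponents and a function $w$ on $\mathcal E$ that is bounded away from $0$ and $\infty$. For an exploration level $n=n_T$, it prescribes the rates

$$\Psi_\epsilon(T)=T\,\big(eq\,w(\epsilon)\,n\big)^{-1/q},\qquad\epsilon\in\mathcal E,$$

where $q$ now varies with $\epsilon$. Multiply the right-hand sides of (2) and (4) by $w(\epsilon)$, and impose both constraints for all $\epsilon\in\mathcal E$. This defines $C_w$, $\Gamma_w$ and a version of STE that uses neither the true exponent nor the scale.

**Theorem 7 (Joint frontier).** Fix a structure and a profile.

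(a) Suppose $n\to\infty$ and $\Phi^\pi_\epsilon\le(1+o(1))\Psi_\epsilon$ uniformly on $\mathcal E$. Then $\liminf_TR_T(\nu)/n\ge C_w(\mu)$ for every $\nu\in\bigcap_{\epsilon\in\mathcal E}\mathcal H_\epsilon(\mathcal F)$.

(b) Suppose $T^c\le n\le T^{1-c}$ for some $c>0$ and all large $T$. Then $\pi=\mathrm{STE}(n)$ satisfies, uniformly on $\mathcal E$,
$$\Phi^\pi_\epsilon(T)\le\max\{\Psi_\epsilon(T),\Gamma_wn\}+o\big(\Psi_\epsilon(T)+n\big).$$
Moreover, $\limsup_TR_T(\nu)/n\le C_w(\mu)$ for every $\nu\in\bigcup_{\epsilon\in\mathcal E}\mathcal H_\epsilon(\mathcal F)$.

The two parts match whenever $n=O(\Psi_\epsilon)$ and $\Gamma_wn\le\Psi_\epsilon$ uniformly on $\mathcal E$. The cost of not knowing $\epsilon$ is then exactly that one allocation must satisfy the constraints of every exponent.

**Unknown Horizon.** We return to a single exponent. A strategy is *anytime* if it does not depend on $T$. For $\alpha_0<\alpha<1$, let

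$$\gamma=q(1-\alpha),\qquad\kappa=\sup_{\lambda>0}\ \lambda\Big(\int_0^1e^{-\lambda s^\gamma}ds\Big)^q.$$

The integral is $O(\lambda^{-1/\gamma})$ and $q>\gamma$, so $\kappa$ is finite. Taking $\lambda=1/q$ shows that $\kappa>1/(eq)$.

**Theorem 8 (Anytime frontier).** Fix $\epsilon>0$, any structure, and $\Phi(T)=\phi T^\alpha$ with $\phi>0$ and $\alpha_0<\alpha<1$. Every anytime strategy with rate $\Phi$ satisfies

$$\limsup_{T\to\infty}\frac{R_T(\nu)}{(T/\Phi(T))^q}\ge\kappa\,C(\mu)\qquad\text{for all }\nu\in\mathcal H_\epsilon(\mathcal F).$$

Some anytime strategy with rate $\Phi$ attains equality on all these instances.

An unknown horizon thus costs the factor $eq\kappa$, whatever the structure. For $\epsilon=1$ and $\alpha=3/4$, the constant rises from $1/(2e)\approx0.184$ to $\kappa\approx0.286$.

## 7 Conclusions and Future Directions

One linear program gives the exact price of an unknown moment bound in every structured bandit with finitely many arms. Several questions remain open. Our planning step is exhaustive, and we claim neither computational efficiency nor remainder terms uniform in $K$. Theorem 8 leaves out the endpoint $\alpha=\alpha_0$. Theorem 7 does not cover sets of exponents that accumulate at zero.

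## A Proof of the Lower Bound

Appendices A and B treat a general profile. A known exponent is the case $\mathcal E=\{\epsilon\}$, $w=1$. We write $U=U_\epsilon(\nu)$ and $w=w(\epsilon)$. By compactness, $p$ and $q$ stay bounded and bounded away from $1$ on $\mathcal E$.

If all arms are optimal, then $R_T(\nu)=C_w(\mu)=0$. In statements about a fixed instance, we therefore assume $S\ne[K]$.

**Lemma 9 (Rare jumps).** Let $\nu\in\mathcal H_\epsilon(\mathcal F)$, $f\in\mathcal F$, $h=f-\mu$ and $V>0$. If $g=g_S(f)>0$, every strategy satisfies

$$g\Big[\sum_{t=0}^{T-1}\exp\Big(-V^{-q}\sum_i|h_i|^q\,\mathbb E_\nu N_i(t)\Big)-\frac{R_T(\nu)}{\Delta_{\min}}\Big]\le(U+\|h\|+V)\,\Phi^\pi_\epsilon(T).$$

*Proof.* Let $\beta_i=|h_i|^q/(V^q+|h_i|^q)$, so that $1-\beta_i\ge\exp(-|h_i|^q/V^q)$. Let $X_{i,s}$ be the $s$th reward of arm $i$ under $\nu$. Take independent Bernoulli$(\beta_i)$ variables $\xi_{i,s}$, and set

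$$X'_{i,s}=X_{i,s}+\xi_{i,s}h_i/\beta_i,$$

with no change if $h_i=0$. The new instance $\nu'$ has mean vector $f$. The added term has $L^p$ norm $|h_i|\beta_i^{-1/q}\le V+|h_i|$. Hence $\nu'\in\mathcal H_\epsilon(\mathcal F)$ and $U_\epsilon(\nu')\le U+\|h\|+V$.

Run the strategy on both reward tables with the same internal randomness, and let $N_i$ refer to the run on $\nu$. If $\xi_{i,s}=0$ for all $i$ and all $s\le N_i(t)$, both runs choose the same arm in round $t+1$. The $\xi_{i,s}$ are independent of the run on $\nu$. Therefore

$$\begin{aligned}\mathbb P_{\nu'}(I_{t+1}\in S)&\ge\mathbb E_\nu\prod_i(1-\beta_i)^{N_i(t)}-\mathbb P_\nu(I_{t+1}\notin S)\\&\ge\exp\Big(-V^{-q}\sum_i|h_i|^q\,\mathbb E_\nu N_i(t)\Big)-\mathbb P_\nu(I_{t+1}\notin S),\end{aligned}$$

by Jensen's inequality. Under $\nu'$, each pull in $S$ costs at least $g$. Sum over $t$, and use $\sum_t\mathbb P_\nu(I_{t+1}\notin S)\le R_T(\nu)/\Delta_{\min}$ and $R_T(\nu')\le U_\epsilon(\nu')\Phi_\epsilon^\pi(T)$. ∎

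**Proof of Theorems 7(a) and 4.** Fix $\delta>0$ and put $\eta_i=\delta+\mathbb E_\nu N_i(T)/n$. Take any $\epsilon\in\mathcal E$ and any $f\in\mathcal F$ with $g=g_S(f)>0$. Set

$$y=\sum_i\eta_i|h_i|^q,\qquad V=(qny)^{1/q}.$$

Then $V\ge(\delta n)^{1/q}\|h\|$. By (3), $\|h\|\ge\Delta_{\min}/2$, and we also have $U\le U_{\max\mathcal E}(\nu)$. It follows that $U+\|h\|=o(V)$, uniformly in $f$ and $\epsilon$.

Each exponential in Lemma 9 is at least $e^{-1/q}$. Moreover, $R_T(\nu)\le U\Phi^\pi_\epsilon(T)=o(T)$. The lemma gives

$$gT\big(e^{-1/q}-o(1)\big)\le(1+o(1))\,V\Psi_\epsilon=(1+o(1))\,Te^{-1/q}(y/w)^{1/q}.$$

Thus $wg^q\le(1+o(1))y$, uniformly in $f$ and $\epsilon$. In other words, $(1+o(1))\eta$ is feasible, so

$$C_w(\mu)\le(1+o(1))\Big(R_T(\nu)/n+\delta\sum_i\Delta_i\Big).$$

Let $T\to\infty$ and then $\delta\to0$. Theorem 4 is the case $n=(T/\Phi)^q/(eq)$, for which $\Psi_\epsilon=\Phi$. ∎

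## B Proofs of the Regret Upper Bounds

Let $r=\min\{1/q,1/2\}$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_kZ_k|^{a}\le2\sum_k\mathbb E|Z_k|^{a}$ for independent centered $Z_k$ and $1\le a\le2$. With $a=\min\{p,2\}$, the average $\bar X_b$ of $b$ rewards from arm $i$ satisfies

$$\mathbb E|\bar X_b-\mu_i|\le4Ub^{-r}. \tag{5}$$

### B.1 The test

**Lemma 10 (One arm).** Let $X$ have mean $\theta$ and $L^p$ norm at most $U$, with $U>0$. Fix $z\in\mathbb R$, $\tau\ge0$ and an integer $b\ge2$. Draw $L$ blocks of $b$ independent copies of $X$. The probability that all within-block partial sums of $X-z$ lie in $[-\tau b,\tau b]$ is at most

$$\max\Big\{2^{-L},\ \exp\Big(-Lb\,\frac{(|\theta-z|-6\tau)_+^q}{(1+2b^{-1/p})^q\,U^q}\Big)\Big\}.$$

*Proof.* Let $O=\{|X-z|>2\tau b\}$ and $\beta=\mathbb P(O)$. Each summand is a difference of two consecutive partial sums, so passing requires that $O$ never occur. The passing probability is thus at most $e^{-Lb\beta}$. If $\beta>1/b$, we are done.

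Otherwise $\beta\le1/2$. Let $a=\mathbb E[X\mid O^c]$, so that $|a|\le2U$.

*Case $|a-z|>6\tau$.* Condition on $O$ never occurring. The samples are then i.i.d. with mean $a$. Within one block, let $W_k$ be the partial sums. Let $\sigma$ be their first exit time from $[-\tau b,\tau b]$, capped at $b$. Since $|W_\sigma|\le3\tau b$, Wald's identity gives

$$|a-z|\,b\,\mathbb P(\text{the block passes})\le|a-z|\,\mathbb E\sigma=|\mathbb EW_\sigma|\le3\tau b.$$

Each block passes with probability at most $1/2$, independently of the others. This gives the bound $2^{-L}$.

*Case $|a-z|\le6\tau$.* We have $\theta-a=\mathbb E[X\mathbf 1_O]-\beta a$. Hölder's inequality and $\beta\le1/b$ yield

$$|\theta-z|-6\tau\le|\theta-a|\le U\beta^{1/q}+2U\beta\le U\beta^{1/q}(1+2b^{-1/p}).$$

Insert the resulting lower bound on $\beta$ into $e^{-Lb\beta}$. ∎

Call the pilot *accurate* if $\|z-\mu\|\le\|\mu\|/L^2$. Let $G$ be the event that the pilot is accurate and the test passes.

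**Lemma 11 (Screening).** The following statements hold as $n\to\infty$, uniformly in $M$, $\epsilon\in\mathcal E$ and $\nu\in\mathcal H_\epsilon(\mathcal F)$.

(a) For every value of $z$, with $g=g_{\hat S}(\mu)$,
$$\mathbb P(\text{pass}\mid z)\le\max\big\{2^{-L},\ \exp\big(-(1-o(1))\,wn\,(g/U)^q\big)\big\}.$$

(b) If $\mu\ne0$, an accurate pilot implies $S\subseteq\hat S$, and
$$\mathbb P(G^c)\le20KL^3n^{-r}\,U/\|\mu\|.$$

*Proof.* (a) Given $z$, the tests of different arms are independent. Multiply the bounds of Lemma 10, using

$$\prod_i\max\{2^{-L},e^{-a_i}\}\le\max\{2^{-L},e^{-\sum_ia_i}\}\qquad(a_i\ge0).$$

We have $Lb_i\ge\hat\eta_in$ and $b_i\ge n/L^2\to\infty$. The safety constraint with $f=\mu$ completes the proof.

(b) By (5) and Markov's inequality, the pilot is inaccurate with probability at most $4KL^3n^{-r}U/\|\mu\|$.

Suppose it is accurate and $L\ge4$. Then $\tau\ge\|\mu\|/(2L)$ and $\|z-\mu\|\le\tau/2$. Every $i\in S$ has $\Delta_i(z)\le\tau$, so $S\subseteq\hat S$.

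A block of arm $i$ can now fail only if some partial sum of $X-\mu_i$ exceeds $\tau b_i/2$ in absolute value. By Doob's maximal inequality and (5), this has probability at most

$$8Ub_i^{-r}/\tau\le16L^2n^{-r}U/\|\mu\|.$$

Sum over the $KL$ blocks. ∎

### B.2 The plan

**Lemma 12 (Cost of the chosen plan).**

(a) Fix $\mu\in\mathcal F$ with $S\ne[K]$, and let $M\to\infty$ with $M\le L$. For large $n$, uniformly over accurate pilots,
$$\hat S=S\qquad\text{and}\qquad\mathrm{cost}_\mu(\hat S,\hat\eta)\le C_w(\mu)+o(1).$$

(b) There is a sequence $M_n\to\infty$ with $M_n\le L$ such that, uniformly over $\mu\in\mathcal F\setminus\{0\}$ and accurate pilots,
$$\mathrm{cost}_\mu(\hat S,\hat\eta)\le(\Gamma_w+o(1))\|\mu\|.$$

*Proof.* For an accurate pilot and any plan,

$$|\mathrm{cost}_z-\mathrm{cost}_\mu|\le K\cdot2L\cdot2\|\mu\|/L^2=4K\|\mu\|/L. \tag{6}$$

*Stability.* Let $\eta$ be feasible at a point $v$ of some structure, and let $\delta>0$. Round each $\eta_i+\delta$ up to a multiple $\eta'_i$ of $1/L$. For large $n$, the pair $(S(v),\eta')$ is a plan. We claim that there is $\rho>0$, independent of $n$, such that this plan is safe for that structure whenever $\|z-v\|\le\rho$ and $\tau\le\rho$.

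This is trivial if $S(v)=[K]$. Otherwise choose $\rho$ with

$$3\rho<\Delta_{\min}(v),\qquad14\rho q\sum_i(\eta_i+\delta)\le\delta\Delta_{\min}(v)\quad\text{for all }\epsilon\in\mathcal E.$$

The first condition gives $\{i:\Delta_i(z)\le\tau\}\subseteq S(v)$. Now take $f$ in the structure with $g=g_{S(v)}(f)>0$, and put $h=f-v$. By convexity of $t\mapsto t_+^q$,

$$\begin{aligned}\sum_i\eta_i'(|f_i-z_i|-6\tau)_+^q&\ge\sum_i(\eta_i+\delta)(|h_i|-7\rho)_+^q\\&\ge\sum_i\eta_i|h_i|^q+\|h\|^{q-1}\Big(\delta\|h\|-7\rho q\sum_i(\eta_i+\delta)\Big)\ \ge\ wg^q.\end{aligned}$$

The last step uses feasibility and (3). This proves the claim.

(a) Apply stability at $v=\mu$ to any feasible $\eta$. For large $n$, the plan $(S,\eta')$ is safe at every accurate pilot. Minimality and (6) give

$$\mathrm{cost}_\mu(\hat S,\hat\eta)\le\sum_i(\eta_i+\delta)\Delta_i+o(1).$$

Since $\eta$ and $\delta$ are arbitrary, the cost bound follows. A suboptimal arm in $\hat S$ would cost at least $M\Delta_{\min}\to\infty$, so $\hat S\subseteq S$. Lemma 11(b) gives equality.

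(b) First fix $M$. If the bound failed, there would be $n_k\to\infty$, vectors $\mu^k\in\mathcal F\setminus\{0\}$ and accurate pilots $z^k$ along which $\mathrm{cost}_{\mu^k}(\hat S,\hat\eta)/\|\mu^k\|$ exceeds $\Gamma_w$ by a fixed amount. Pass to a subsequence with $\mu^k/\|\mu^k\|\to v\in\mathcal G$. Then $z^k/\|\mu^k\|\to v$ and $\tau^k/\|\mu^k\|\to0$.

Choose $\eta$ feasible at $v$ for $\mathcal G$, with $\sum_i\eta_i\Delta_i(v)\le\Gamma_w+\delta$. Safety for the cone $\mathcal G$ is unchanged when $(z,\tau)$ is multiplied by a positive number, and it implies safety for $\mathcal F$. By stability, $(S(v),\eta')$ is eventually safe at $(z^k,\tau^k)$.

As $M$ is fixed, the cost of this plan divided by $\|\mu^k\|$ tends to

$$\sum_i(\eta_i+\delta)\Delta_i(v)\le\Gamma_w+(2K+1)\delta.$$

For small $\delta$, this contradicts minimality and (6).

Hence there are thresholds $\bar n_M\uparrow\infty$ such that, for $n\ge\bar n_M$, we have $L\ge M$ and the cost is at most $(\Gamma_w+1/M)\|\mu\|$. Take $M_n=\max\{M:\bar n_M\le n\}$. ∎

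### B.3 The index phase

Let $J(A,m,H)$ be the expected regret of the index phase relative to the best arm of $A$.

**Lemma 13 (Exploitation).** For every instance and every nonempty $A$,

$$J(A,m,H)\le U\Big[2H(K/m)^{1/q}+12\sqrt{KH\ell}\,(Km)^{1/2-r}+17K\ell^2(Km)^{1/p}\Big]. \tag{7}$$

For a fixed instance and a fixed $c>0$, we also have $J(A,m,H)=O(m)$ whenever $m\ge H^c$.

*Proof.* *Clipping.* We have $\mathbb EB^p\le KmU^p$. For $i\in A$, let $\omega_i=\nu_i(\{x:|x|>B\})$.

Let $F$ be the distribution function of $|X|$ under $\nu_i$. Then $\mathbb P(F(|X|)<1-a)\le1-a$ for $a\in[0,1]$. The event $\omega_i>a$ requires $F(|X|)<1-a$ for all $m$ initial samples of arm $i$. Hence

$$\mathbb P(\omega_i>a)\le(1-a)^m,\qquad\mathbb E\omega_i\le1/m.$$

Given $B$, let $Y_i$ be a clipped reward of arm $i$, and put $v_i=\mathbb E[Y_i^2\mid B]$. Let $D=\max_{i\in A}|\mathbb E[Y_i\mid B]-\mu_i|$. Hölder's inequality gives $D\le U\max_i\omega_i^{1/q}$, so $\mathbb ED\le U(K/m)^{1/q}$.

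We have $v_i\le U^2$ if $p\ge2$, and $v_i\le U^pB^{2-p}$ if $p<2$. In both cases,

$$\mathbb E\max_i\sqrt{v_i}\le U(Km)^{1/2-r}.$$

*Optimism.* Bernstein's inequality concerns an average of $s$ i.i.d. variables with variance at most $\sigma^2$ that lie within $b$ of their mean. It says that the average deviates by more than $\sqrt{2\sigma^2\ell/s}+2b\ell/(3s)$ with probability at most $2e^{-\ell}$.

Apply it to $Y_i$ and $Y_i^2$, given $B$. With probability at least $1-1/H$, for all $i\in A$ and $1\le s\le H$,

$$|\bar Y-\mathbb E[Y_i\mid B]|\le\sqrt{2v_i\ell/s}+\frac{4B\ell}{3s},\qquad|\hat v-v_i|\le\frac{v_i}2+\frac{2B^2\ell}s.$$

On this event,

$$|\bar Y-\mathbb E[Y_i\mid B]|\le2\sqrt{\hat v\ell/s}+5B\ell/s\le3\sqrt{v_i\ell/s}+8B\ell/s.$$

All indices are therefore optimistic for the clipped means. An arm $i$ chosen after $s\ge1$ pulls in this phase satisfies

$$\max_{j\in A}\mu_j-\mu_i\le2D+6\sqrt{v_i\ell/s}+16B\ell/s. \tag{8}$$

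Summing (8) over the pulls gives at most

$$2DH+12\sqrt{KH\ell\max_iv_i}+16KB\ell^2.$$

The first pulls and the failure event add at most $(2K+2)U\le K\ell^2U$ in expectation. This proves (7).

*Fixed instance.* If all means are equal, then $J=0$. Otherwise let $d$ be the least nonzero difference between two means. Then

$$\mathbb P(D>d/4)\le K\exp\big(-m(d/4U)^q\big).$$

Suppose $D\le d/4$ and the Bernstein event holds. Since $v_i\le UB$, inequality (8) shows that an arm that is suboptimal within $A$ is chosen $O(1+B\ell)$ times. Hence

$$J=O\big(1+m^{1/p}\ell+He^{-m(d/4U)^q}\big)=O(m).\qquad∎$$

### B.4 Proofs of the main results

**Proof of Theorem 7(b).** Let $m=\lceil Mn\rceil$. Call *forced* all pulls made before the index phase. For large $T$, arm $i$ receives at most

$$\big(\hat\eta_i+M\mathbf 1\{i\in\hat A\}+3/L\big)\,n\le3Ln \tag{9}$$

forced pulls, so they fit within the horizon. If $R^{\rm forced}$ is their expected regret, then

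$$R_T\le R^{\rm forced}+T\,\mathbb Eg_{\hat A}(\mu)+\mathbb EJ(\hat A,m,T). \tag{10}$$

*Distribution-free bound.* The last term of (10) is $U\cdot o(\Psi_\epsilon+n)$. To see this, consider the three terms of (7).

- The first is $o(\Psi_\epsilon)$, because $M\to\infty$.
- If $q\ge2$, the second is $O(Tm^{-1/q}\sqrt{m\ell/T})=o(\Psi_\epsilon)$. If $q<2$, it is $O(\sqrt{T\ell})$. This is negligible because $Tn^{-1/q}+n\ge T^{q/(q+1)}$ and $q>1$.
- The third is $o(n)$, because $p>1$ and $n\ge T^c$.

For the middle term, $g_{\hat A}(\mu)$ equals $g_{\hat S}(\mu)$ if the test passes and is zero otherwise. We have $\sup_{y\ge0}ye^{-ay^q}=(eqa)^{-1/q}$ and $T2^{-L}\to0$. Lemma 11(a) thus gives, for every $z$,

$$T\,\mathbb E[g_{\hat A}(\mu)\mid z]\le(1+o(1))\,U\Psi_\epsilon. \tag{11}$$

It remains to show that the first two terms of (10) are never large together.

If $\|\mu\|\le U/L^2$, all gaps are at most $2U/L^2$. By (9), $R^{\rm forced}\le6KUn/L=U\cdot o(n)$, and (11) bounds the middle term.

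If $\|\mu\|>U/L^2$, then $\mathbb P(G^c)\le20KL^5n^{-r}=o(1/L)$. By (9) and Lemma 12(b), $R^{\rm forced}\le(\Gamma_w+o(1))Un$. An accurate pilot gives $g_{\hat A}(\mu)=0$. Integrating (11) over the inaccurate pilots shows that the middle term is $U\cdot o(\Psi_\epsilon)$.

All these estimates are uniform in $\nu$ and $\epsilon$, which proves the bound on $\Phi_\epsilon^\pi$.

*Fixed instance.* Now $\mathbb P(G^c)=O(L^3n^{-r})$. By (9) and Lemma 12(a), $R^{\rm forced}\le(C_w(\mu)+o(1))n$.

The value $g_{\hat S}(\mu)$ is either zero or at least $\Delta_{\min}$. By Lemma 11(a), the middle term of (10) tends to zero.

On $G$, we have $\hat A=S$ and hence $J=0$. By Lemma 13, the last term is $O(m)\,\mathbb P(G^c)=o(n)$. ∎

**Proof of Theorem 5.** Here $n=\phi^{-q}T^{q(1-\alpha)}/(eq)$ and $\Psi_\epsilon=\Phi$. If $\alpha>\alpha_0$, then $n/\Phi$ decays polynomially. If $\alpha=\alpha_0$, then $n/\Phi$ is constant, and $\Gamma n\le\Phi$ is equivalent to $\phi\ge\phi_0$.

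In both cases, Theorem 7(b) gives the rate and the upper limit. Theorem 4 gives the lower limit.

For $\alpha>\alpha_0$, (9) alone shows that $R^{\rm forced}=U\cdot o(\Phi)$. Lemma 12(b) is then not needed, so $M=L$ works. ∎

**Proof of Corollary 6.** Theorem 5, applied to every $\phi>\phi_0$, gives the upper bound.

For the lower bound, let $\Phi(T)=1+\inf_\pi\Phi_\epsilon^\pi(T)$, which is $o(T)$. Choosing a nearly optimal strategy for each horizon gives a strategy with $\Phi_\epsilon^\pi\le\Phi$. Apply Theorem 4 to the deterministic instance with means $v\in\mathcal F$, where $\|v\|=1$. Its scale is one, so

$$\Phi(T)\ge R_T\ge\big(C(v)-o(1)\big)\,(T/\Phi(T))^q/(eq).$$

Rearrange and take the supremum over $v$. ∎

## C Proofs for Anytime Strategies

Here $\gamma<\alpha_0<\alpha<1$ and $\alpha>1/2$.

**Proof of the lower bound in Theorem 8.** Suppose $\limsup_TR_T(\nu)/T^\gamma<c<\infty$. It suffices to show that $c\phi^q\ge\kappa C(\mu)$.

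The strategy is anytime, so we may define $x_i(t)=t^{-\gamma}\mathbb E_\nu N_i(\lfloor t\rfloor)$ for real $t\ge1$. These vectors need not converge, so we average them. Fix $\delta,\lambda,W>0$ and $s_0\in(0,1)$. For large $T_0$, let

$$\eta_i=\delta+\frac1W\int_{s_0T_0}^{e^WT_0}x_i(t)\,\frac{dt}t.$$

Then

$$\sum_i\eta_i\Delta_i\le\delta\sum_i\Delta_i+c\Big(1+\frac{\log(1/s_0)}W\Big). \tag{12}$$

Take $f\in\mathcal F$ with $g=g_S(f)>0$. With $h=f-\mu$, put

$$y(t)=\sum_ix_i(t)|h_i|^q,\qquad\bar y=\sum_i\eta_i|h_i|^q.$$

For real $T\in[T_0,e^WT_0]$, apply Lemma 9 at horizon $\lceil T\rceil$ with $V^q=T^\gamma\bar y/\lambda$. As in Appendix A, $U+\|h\|=o(V)$ and $R_{\lceil T\rceil}(\nu)=o(T)$. Divide by $T$ and use $\gamma/q=1-\alpha$ to obtain

$$g\Big[\int_{s_0}^1e^{-\lambda s^\gamma y(sT)/\bar y}\,ds-o(1)\Big]\le(1+o(1))\,\phi\,(\bar y/\lambda)^{1/q}.$$

The errors vanish as $T_0\to\infty$, uniformly in $f$ and $T$.

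Average this inequality over $T$ with density $1/(WT)$. For each $s\in[s_0,1]$, the average of $y(sT)$ is at most $\bar y$. Jensen's inequality therefore gives

$$\lambda\Big(\int_{s_0}^1e^{-\lambda s^\gamma}ds\Big)^qg^q\le(1+o(1))\,\phi^q\,\bar y.$$

This holds uniformly in $f$, so the corresponding multiple of $\eta$ is feasible. By (12),

$$\lambda\Big(\int_{s_0}^1e^{-\lambda s^\gamma}ds\Big)^qC(\mu)\le\phi^q\Big[\delta\sum_i\Delta_i+c\Big(1+\frac{\log(1/s_0)}W\Big)\Big].$$

Let $W\to\infty$, then let $\delta,s_0\to0$, and maximize over $\lambda$. ∎

**Proof of the upper bound in Theorem 8.** *The strategy.* Define

$$n(t)=\kappa\phi^{-q}t^\gamma,\qquad t_j=\lceil e^{\sqrt j}\rceil,\qquad H_j=t_j-t_{j-1},$$
$$n_j=n(t_j)-n(t_{j-1}),\qquad m_j=\lceil j\,n(t_j)\rceil.$$

Then $H_j=t_j^{1-o(1)}$, while $n_j$ and $m_j$ are both $t_j^{\gamma+o(1)}$. Epoch $j$ consists of the rounds in $(t_{j-1},t_j]$ and proceeds as follows.

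1. Run Screen$(n_j,L_j)$, where $L_j=\lceil\log^2n_j\rceil$. Call its planned set $\hat S_j$ and its output $\hat A_j$.
2. If the sets $\hat A_i$ with $j/4\le i\le j$ all coincide, let $A_j$ be their common value. Otherwise let $A_j=[K]$.
3. Run Exploit$(A_j,m_j,H_j)$ until the epoch ends.

In round one, and in the finitely many epochs where these steps do not fit, play arbitrarily and set $\hat A_j=[K]$. The calls to Screen use fresh rewards and deterministic parameters, so they are mutually independent.

Regret is nondecreasing in $T$, and $t_k/t_{k-1}\to1$. It thus suffices to consider $T=t_k$, where $k=O(\log^2T)$. We apply decomposition (10) in each epoch.

*Distribution-free bound.* The forced pulls cost at most $UT^{\gamma+o(1)}$ in total.

In epoch $j$, the first term of (7) is $O(H_jt_j^{\alpha-1}j^{-1/q})$. These terms sum to $o(T^\alpha)$, because $\sum_{j\le k}H_jt_j^{\alpha-1}\le T^\alpha/\alpha$. Up to logarithms, the other two terms are powers of $t_j$ with exponents $\max\{1/2,\alpha-(1-\gamma)/2\}$ and $\gamma/p$. Both exponents are below $\alpha$.

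It remains to bound $\sum_jH_j\,\mathbb Eg_{A_j}(\mu)$. The epochs $j<k/4$ contribute $O(U\sqrt T)$.

Condition on all pilots. Let $j_0=\lceil k/4\rceil$ and $g=g_{\hat S_{j_0}}(\mu)$. For $k/4\le j\le k$, the window $[j/4,j]$ contains $j_0$. Thus $g_{A_j}(\mu)$ is either $0$ or $g$. It is positive only if every epoch $i$ in the window has $\hat S_i=\hat S_{j_0}$ and passes its test.

The levels $n_i$ in the window sum to $(1-o(1))n(t_j)$. Also, $2^{-L_i}\le1/T$ for all $i\ge k/16$ when $k$ is large. By independence and Lemma 11(a), the conditional probability that $g_{A_j}(\mu)>0$ is at most

$$1/T+\exp\big(-(1-o(1))\,n(t_j)(g/U)^q\big).$$

These epochs therefore contribute at most

$$2U+g\int_0^T\exp\big(-(1-o(1))\,n(t)(g/U)^q\big)\,dt.$$

Substitute $t=sT$ and $\lambda=(1-o(1))n(T)(g/U)^q$. By the definition of $\kappa$, the last expression is at most

$$2U+(1+o(1))\,UT\big(\kappa/n(T)\big)^{1/q}=(1+o(1))\,U\Phi(T).$$

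Hence the strategy has rate $\Phi$.

*Fixed instance.* As in Appendix B.4, Screen costs at most $(C(\mu)+o(1))n_j$ in epoch $j$. Since $A_j\supseteq\hat A_j$, Lemma 11(a) gives $H_j\,\mathbb Eg_{A_j}(\mu)\to0$.

By Lemmas 11(b) and 12(a) and a union bound over the window, $\mathbb P(A_j\ne S)\le t_j^{-c'}$ for some $c'>0$ and all large $j$. When $A_j=S$, Exploit incurs no regret. Otherwise its forced pulls and the term $J$ cost $O(m_j)$. Their expected cost is $O(m_jt_j^{-c'})=o(n_j)$.

Summing over the epochs gives

$$R_T(\nu)\le(C(\mu)+o(1))\,n(T)=(\kappa C(\mu)+o(1))\,(T/\Phi(T))^q.\qquad∎$$

## D Proof of Proposition 3

Fix $s\in S$. For $f\in\mathcal F$ with $g=g_S(f)>0$, write $h=f-\mu$ and pick $j\in S(f)$. Suppose that a vector $\eta\ge0$ and a constant $c$ satisfy

$$g\le\Big(\sum_i\eta_i|h_i|^q\Big)^{1/q}+c|h_s|\qquad\text{for all such }f. \tag{13}$$

Then $C(\mu)\le\sum_i\eta_i\Delta_i$. Indeed, for each $\delta>0$ there is $R$ with $(a+b)^q\le(1+\delta)a^q+Rb^q$ for all $a,b\ge0$. So $(1+\delta)\eta+Rc^q\mathbf e_s$ is feasible, where $\mathbf e_s$ is the coordinate vector, and arm $s$ costs nothing.

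By (3), the all-ones vector satisfies (13). This gives the two general bounds.

**1.** For $i\notin S$, take $f=t\mathbf e_i$ in (2), divide by $t^q$ and let $t\to\infty$. This gives $\eta_i\ge1$. The vector $(1,-1,\dots,-1)$ attains $\Gamma=2(K-1)$.

**2.** Raising coordinate $i\notin S$ of $\mu$ to $1$ forces $\eta_i\ge\chi_i^q$. Conversely, $f_j\le1$ implies $f_j-\mu_s\le\chi_j(f_j-\mu_j)$. Hence $g\le\chi_j|h_j|+|h_s|$, and (13) holds with $\eta_i=\chi_i^q$ for $i\notin S$.

**3.** Here $g=\max_j(h_j-h_s-\Delta_j)$, and $h$ ranges over the subspace $\mathcal F$. The stated condition is therefore sufficient. Replacing $h$ by $th$ and letting $t\to\pm\infty$ shows that it is necessary.

The Kiefer–Wolfowitz theorem provides a probability vector $\lambda$ with $\|h\|^2\le d\sum_i\lambda_ih_i^2$ for all $h\in\mathcal F$. By (3), $\eta=d\lambda$ satisfies (13) when $q=2$. This step does not need a unique optimal arm, so it also gives $\Gamma\le2d$.

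**4.** Let $i$ be the point of the form $s\pm2^k$, $k\ge0$, that lies between $s$ and $j$ (possibly at $j$) and is farthest from $s$. Then $|i-s|\ge|j-s|/2$. Concavity gives

$$g\le f_j-f_s\le2(f_i-f_s)\le2|h_i|+2|h_s|.$$

Thus (13) holds with weight $2^q$ on the points $s\pm2^k$. The gaps form a convex sequence that vanishes at $s$, so $\Delta_{s+2^k}\le2^k\Delta_K/(K-s)$. These gaps sum to at most $2\Delta_K$, and those on the left sum to at most $2\Delta_1$. This proves both upper bounds.

For the lower bound, put $a_i=(i-1)/(K-1)$ and $\mu_i=1-2a_i$. Taking $f=\mu+ta$ with $t\to\infty$ in (2) forces $\sum_i\eta_ia_i^q\ge1$. Hence $\sum_i\eta_i\Delta_i=2\sum_i\eta_ia_i\ge2$. ∎
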